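# How Much Can Mixing Help? Key-Dissemination with Untrusted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the key-dissemination problem of Langberg and Effros, the terminals of a noiseless acyclic network agree on a uniform key, which may be any function of independent source randomness. Decoding such a mixture directly can be arbitrarily better than *2-stage decoding*, in which source bits are first multicast and then combined. We ask what governs this advantage, and we answer the question when the eavesdropper is a coalition of sources.

The worst-case ratio between the two capacities equals the largest size of a minimal set of sources that is not a coalition. Against any $t$ sources it is $t+1$, however large the network. Without secrecy it is $1$, which settles a question left open by Langberg and Effros. We also determine the largest key rate compatible with given positive min-cut values. It is governed by the *duals* of almost entropic polymatroids.

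Finally, we consider two sources, neither of which may learn anything about the key. A linear program approximates the key-capacity within a factor of 2, but deciding whether the capacity equals a given integer is undecidable. In one such network, no key that is a sum over an abelian group achieves capacity. All results are for zero error and perfect secrecy.

## I. Introduction

A key-dissemination protocol leaves the terminals of a network with a common random key about which an eavesdropper knows nothing. Langberg and Effros [1] introduced the network-coding form of this task. In contrast to a message, the key need not originate at any one node. It can therefore be hidden from the very sources that supply its randomness.

This work isolates that feature. The relays are trusted, but certain coalitions of sources may pool what they know. This models, for example, users who draw randomness from several providers without trusting any one of them.

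There is a simple protocol for this setting: multicast some bits from every source, and let the terminals hash them. It uses the 2-stage decoding of [1]. The alternative is to mix inside the network, so that the terminals learn the key but not its ingredients. We study how much the alternative can gain and which mixtures it needs.

### A. Related work

In [1], mixing is shown to give no advantage with one source, or with linear codes and no secrecy. The case of nonlinear codes without secrecy is left open. The same paper gives networks with $\alpha+1$ sources in which direct decoding beats 2-stage decoding by a factor $\alpha$, but no upper bound on this factor. It also shows that determining the key-capacity is as hard as the multiple-unicast problem, using tapped edges and many sources.

Later work treats multiple keys [2] and positive-rate conditions against one eavesdropping node [3]. Sayyari and Langberg [4] allow the eavesdropper to observe several nodes, including sources, and give achievable rates under connectivity assumptions. We make no connectivity assumptions. Sum-networks [5], [6] provide natural keys, and we show that sums are not always optimal.

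Several ideas come from elsewhere.

- Our 2-stage codes combine linear multicast [7] with the linear hashing of secure network coding [8]. Their analysis uses the tight sets of Edmonds [9]. An analogous factor $t+1$ occurs for flows that must survive $t$ edge failures [10].
- Abbe [11] studied the polymatroids of multiple-access channels and related them to entropic matroids through duality and additive noise. Kaced [12] proved that the almost entropic cone is not closed under duality.
- Chan and Grant [13] encoded entropy functions in networks. Our encoding is suggested by the group construction of Chan and Yeung [14]. Undecidability then comes from a theorem of Yashfe [15].
- To obtain perfect secrecy we use repeated approximation followed by absorption, a strategy from design theory [16].

### B. Main questions and results addressed in this work

**Question 1. How much can mixing help?** *Is the gain over 2-stage decoding limited by the power of the eavesdropper, independently of the network?*

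**Question 2. How should one mix?** *In what ways can a key depend on its sources, and is adding their contributions always good enough?*

*1) The gain from mixing.* Theorem III.1 gives the exact worst-case gain for every family of source coalitions. It also bounds the additional effect of tapped edges. The non-secure case is Corollary III.1.

*2) The best cut-set bound.* Theorem III.2 bounds the key-capacity against source coalitions in terms of min-cuts. For every choice of positive min-cut values, some network attains the bound.

*3) Two sources, complexity.* With one source, mixing is useless [1]. With two untrusted sources, Theorem III.3 shows that the key-capacity encodes membership in the almost entropic cone, which is undecidable.

*4) Two sources, sums.* Theorem III.4 gives a network in which every additive key is suboptimal, even if the code that delivers it is nonlinear.

## II. Model

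**Instances and codes.** We use the model of [1]. An instance $\mathcal I=(G,S,D,\mathcal B)$ consists of an acyclic graph $G=(V,E)$ with capacities $c_e$, sources $S=[r]$, a nonempty set $D$ of terminals disjoint from $S$, and a collection $\mathcal B$ of edge sets.

Source $i$ uses a finite string $X_i$ of independent fair bits, of any length. At blocklength $n$, edge $e$ carries one of $\lfloor 2^{c_en}\rfloor$ values, computed from the information at its tail. Logarithms are binary. We write $X_A=(X_i:i\in A)$ and $x(A)=\sum_{i\in A}x_i$.

**Feasibility.** A code has key rate at least $R$ if there is a uniform random variable $K$ such that:

- **Key rate:** $H(K)\ge Rn$.
- **Decoding:** every terminal computes $K$ without error.
- **Secrecy:** for each $\beta\in\mathcal B$, $K$ is independent of the messages on $\beta$.

The *key-capacity* $\mathbf R_{\rm key}$ is the supremum of rates achieved at infinitely many blocklengths. For $\mathbf R_{\rm key(2)}$, all terminals must decode a common collection $M$ of source bits, and $K$ must be a function of $M$. For the secure-multicast capacity $\mathbf R_{\rm sec}$, the key itself must be a collection of source bits.

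**Coalitions.** A *coalition family* $\mathcal C$ is a family of subsets of $S$ that is closed under taking subsets, contains $\emptyset$, and does not contain $S$. Sources that belong to a coalition are assumed to have no incoming edges.

A *coalition instance* has $\mathcal B=\{{\rm Out}(C):C\in\mathcal C\}$, where ${\rm Out}(C)$ is the set of edges leaving $C$. The key depends on $X_C$ only through those edges. Secrecy is therefore equivalent to $I(K;X_C)=0$ for all $C\in\mathcal C$. Define
$$\kappa(\mathcal C)=\max\{|T|: T\subseteq S \text{ is inclusion-minimal with } T\notin\mathcal C\}.$$
If the coalitions are the sets of at most $t<r$ sources, then $\kappa=t+1$.

**Cuts.** Let $\mu(A)=\min_{d\in D}{\rm mincut}(A,d)$ for $A\subseteq S$, and let
$$\mathcal R=\{x\in\mathbb R_{\ge0}^S: x(A)\le\mu(A)\text{ for all }A\subseteq S\}.$$

**Polymatroids.** A *polymatroid* is a nondecreasing submodular set function that vanishes on $\emptyset$. It is *almost entropic* if it is a limit of functions $A\mapsto H(Y_A)$, with $Y_i$ finite random variables. Such functions form a closed convex cone [17]. The *dual* of a polymatroid $g$ on $S$ is
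$$g^*(A)=\sum_{i\in A}g(i)+g(S\setminus A)-g(S).$$
We call $g$ *co-entropic* if $g^*$ is almost entropic. The *total correlation* of random variables is ${\rm TC}(Y_A)=\sum_{i\in A}H(Y_i)-H(Y_A)$.

**Hub networks.** A *hub network* has one relay called the hub, and other relays called ports.

- Every source has an edge of capacity $L$ to the hub.
- Port $p$ has one incoming edge, of capacity $w_p$, from the source that *owns* it.
- Terminal $d$ has an edge of capacity $c_d$ from the hub, and an edge of capacity $w_p$ from each port $p$ that it *reads*.

All these capacities are positive.

## III. Formal statement of results

**Theorem III.1 (The gain from mixing).** *Let $\mathcal C$ be a coalition family and let $\kappa=\kappa(\mathcal C)$.*

*(a) In every coalition instance,*
$$\mathbf R_{\rm key(2)}=\max_{x\in\mathcal R}\ \min_{C\in\mathcal C}x(S\setminus C)\qquad\text{and}\qquad \mathbf R_{\rm key}\le\kappa\,\mathbf R_{\rm key(2)}.$$
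*Linear codes achieve $\mathbf R_{\rm key(2)}$.*

*(b) Some coalition instance with one terminal has $\mathbf R_{\rm key}=1$ and $\mathbf R_{\rm key(2)}=1/\kappa$.*

*(c) Suppose that $\mathcal B$ contains ${\rm Out}(C)$ for all $C\in\mathcal C$. Suppose also that every $\beta\in\mathcal B$ lies in some ${\rm Out}(C)\cup F$, with $C\in\mathcal C$ and $F$ of total capacity at most $z$. Then $\mathbf R_{\rm key(2)}\ge \mathbf R_{\rm key}/\kappa-z$.*

With one flow per terminal, the formula in (a) is a linear program of size polynomial in $G$ and the number of maximal coalitions. Taking $\mathcal C=\{\emptyset\}$ in (c) gives a statement about every instance: direct decoding gains at most the largest total capacity of a set in $\mathcal B$.

**Corollary III.1 (Non-secure case).** *If $\mathcal B=\emptyset$, then $\mathbf R_{\rm key}=\mathbf R_{\rm sec}=\max_{x\in\mathcal R}x(S)$, and linear codes achieve this rate.*

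The 2-stage capacity of a coalition instance is thus determined by its cuts. The next theorem says exactly how large the key-capacity can be, given the cuts. Define
$$\mathbf R_{\rm cut}(\mu,\mathcal C)=\max\{g(S): g\text{ co-entropic},\ g\le\mu,\ g(S\setminus C)=g(S)\ \ \forall C\in\mathcal C\}.$$
The feasible set is compact and contains $0$.

**Theorem III.2 (The best cut-set bound).**

*(a) Every coalition instance satisfies $\mathbf R_{\rm key}\le\mathbf R_{\rm cut}(\mu,\mathcal C)$.*

*(b) Let $\mu$ be any nondecreasing set function on $S$ with $\mu(\emptyset)=0$ and $\mu(A)>0$ otherwise. There is a hub network with cut function $\mu$ in which $\mathbf R_{\rm key}=\mathbf R_{\rm cut}(\mu,\mathcal C)$ for every coalition family $\mathcal C$.*

In the last two theorems, a *two-source instance* is a coalition instance with $S=\{1,2\}$ and $\mathcal C=\{\emptyset,\{1\},\{2\}\}$. Here $\kappa=2$.

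**Theorem III.3 (Two sources, undecidability).** *For each polymatroid $h$ on $[q]$ with all $h(j)>0$, there is an explicit two-source instance $\mathcal I_h$ with $\mathbf R_{\rm key}\le h([q])+1$. Equality holds if and only if $h$ is almost entropic.*

*Consequently, no algorithm decides whether a given two-source instance with integer capacities has key-capacity equal to a given integer.*

Call a key *additive* if $K=\varphi(X_1)+\psi(X_2)$ in some finite abelian group. The maps $\varphi,\psi$ and the network code are arbitrary. The key of every linear code is additive.

**Theorem III.4 (Two sources, sums do not suffice).** *There is a two-source instance with $\mathbf R_{\rm key}=3$ in which every code with an additive key has rate below $2.995$.*

## IV. Proofs

We first outline the arguments. Every key defines a polymatroid on the sources, its *profile*. Theorem III.1 follows by packing minimal non-coalitions under the profile.

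Conditioning on the key makes the sources dependent, and the dual of the profile records this dependence. Lemma IV.1 reverses the process: it turns a prescribed dependence into an exactly uniform, perfectly secret key. This gives achievability in the other three theorems.

The two-source networks force the sources, given the key, to share a prescribed entropy function. For an additive key, that function must obey Ingleton's inequality.

Throughout, we use the following cut inequality. If all terminals decode $Z$, then
$$H(Z\mid X_{S\setminus A})\le n\mu(A)\qquad(A\subseteq S).\tag{1}$$
Indeed, a terminal's input is determined by $X_{S\setminus A}$ and the messages on any cut separating $A$ from that terminal.

The *profile* of a key $K$ is
$$g(A)=\tfrac1nH(K\mid X_{S\setminus A}).$$
It is nondecreasing and $g(\emptyset)=0$. Since the sources are independent,
$$ng(A)=H(K,X_{S\setminus A})-\sum_{i\notin A}H(X_i),$$
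so $g$ is submodular. By (1) and secrecy,
$$g\le\mu,\qquad g(S\setminus C)=g(S)=H(K)/n\quad(C\in\mathcal C).\tag{2}$$

### Proof of Theorem III.1: the worst-case gain is $\kappa$

**2-stage codes.** We show that, in the setting of (c), each $x\in\mathcal R$ gives linear 2-stage codes of rate approaching $\min_C x(S\setminus C)-z$.

We use the multi-source multicast theorem [7]. If edges have unit capacity and nonnegative integers $\ell_i$ satisfy $\ell(A)\le\mu(A)$ for all $A$, then over every sufficiently large finite field a linear code delivers $\ell_i$ symbols from each source $i$ to all terminals.

Take blocklength $mN$ and field $\mathbb F_{2^m}$. Replace each edge $e$ by $\lfloor Nc_e\rfloor$ unit edges. The numbers $\ell_i=\max\{0,\lfloor Nx_i\rfloor-|E|\}$ satisfy the cut conditions. For large $m$, all terminals therefore decode a vector $M$ of $\ell(S)$ symbols.

A set $\beta\subseteq{\rm Out}(C)\cup F$ reveals a space of linear forms in $M$ of dimension at most $\ell(C)+Nz$. Choose $\min_C\ell(S\setminus C)-\lceil Nz\rceil$ forms that are linearly independent modulo each of these spaces. They can be chosen one at a time, because when $2^m>|\mathcal B|$ a vector space is not a union of $|\mathcal B|$ proper subspaces. Their values form a uniform secret key. Now let $N\to\infty$.

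Conversely, suppose a 2-stage code decodes $nx_i$ bits of source $i$. Applying (1) to $M$ gives $x\in\mathcal R$. Moreover,
$$H(K)=H(K\mid X_C)\le H(M\mid X_C)=nx(S\setminus C).$$
This proves the formula in (a).

**From any key to a point of $\mathcal R$.** Let $g$ be the profile of a key of rate $R$. Let $\mathcal T$ be the family of minimal non-coalitions. Maximize $\sum_{T\in\mathcal T}y_T$ over $y\ge0$, subject to
$$x=\sum_{T\in\mathcal T}y_T\mathbf 1_T\quad\text{satisfying}\quad x(A)\le g(A)\ \text{ for all }A.$$
Fix an optimum, and call $A$ *tight* if $x(A)=g(A)$. By submodularity, the union $A^*$ of all tight sets is tight.

Every $T\in\mathcal T$ meets $A^*$, since otherwise $y_T$ could be increased. Hence $S\setminus A^*$ contains no minimal non-coalition, so it is a coalition. By (2),
$$R=g(A^*)=x(A^*)\le\kappa\sum_Ty_T.$$
For any $C\in\mathcal C$, each $T\in\mathcal T$ has an element outside $C$. Therefore
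$$x(S\setminus C)\ge\sum_Ty_T\ge R/\kappa.$$
Also $x\in\mathcal R$, because $g\le\mu$. The codes above now give (c) and the inequality in (a).

**Tightness.** Take $T\in\mathcal T$ with $|T|=\kappa$. Join each source in $T$ to one relay, and the relay to one terminal, by unit edges. The other sources have no edges.

The sum of one bit from each source in $T$ is hidden from every coalition, so $\mathbf R_{\rm key}=1$. Every $x\in\mathcal R$ is supported on $T$ and has $x(T)\le1$. Each $T\setminus\{i\}$ is a coalition, so (a) gives $\mathbf R_{\rm key(2)}\le1/\kappa$. The inequality in (a) gives equality. ∎

For Corollary III.1, take $\mathcal C=\{\emptyset\}$, so that $\kappa=1$. The decoded vector $M$ can itself serve as the key. ∎

### From correlation to key

**Lemma IV.1.** *Consider a hub network with coalition family $\mathcal C$, and let $R>0$. Suppose that for every $\varepsilon>0$ there are jointly distributed finite random variables $Y_1,\dots,Y_r$ and, for each port $p$, a function $Z_p$ of its owner's variable, satisfying the conditions below. Here $Y_i^d$ is the tuple of the $Z_p$ for ports owned by $i$ and read by $d$.*

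1. *$H(Z_p)\le w_p+\varepsilon$ for all $p$, and $4\big(R+\sum_iH(Y_i)\big)\le L+\varepsilon$.*
2. *${\rm TC}(Y_C)\le\varepsilon$ for all $C\in\mathcal C$, and ${\rm TC}(Y_S)\le R+\varepsilon$.*
3. *${\rm TC}(Y^d_S)\ge R-c_d-\varepsilon$ for all $d\in D$.*

*Then $\mathbf R_{\rm key}\ge R$.*

*Proof.* Fix $\varepsilon$. By continuity, assume that $Y_S$ has rational probabilities. Let $m$ be a large multiple of their common denominator.

Let $\Sigma_i$ be the type class of $Y_i$ at length $m$, and put $\Sigma=\prod_i\Sigma_i$. Let $T\subseteq\Sigma$ be the joint type class. A letterwise function $f$ maps the uniform distribution on $T$ to the uniform distribution on the type class of $f(Y_S)$. That class has size $2^{mH(f(Y_S))-o(m)}$, and at most $2^{mH(f(Y_S))}$.

The *view* of terminal $d$ at $y\in\Sigma$ is obtained by applying its port functions letterwise. Put
$$N=2^{\lceil mR\rceil},\qquad \Omega=\Sigma\times[N],\qquad \ell=\lceil\log|\Omega|\rceil.$$
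Call a subset of $\Omega$ *sparse* if, for every terminal $d$ and every view, at most $2^{m(c_d+4\varepsilon)}$ keys $k$ occur in it together with some $y$ having that view.

Choose a distribution $\lambda_i$ on $\Sigma_i$ whose probabilities are powers of two, each within a factor 2 of $1/|\Sigma_i|$. Two consecutive powers suffice. Let $\pi_*$ be the product of all the $\lambda_i$ and the uniform distribution on $[N]$.

Call two signed measures on $\Omega$ *equivalent* if they have the same $y$-marginal and the same $(y_C,k)$-marginal for each $C\in\mathcal C$. We use the same word for their densities with respect to the uniform distribution.

We will construct a probability distribution equivalent to $\pi_*$, with dyadic values, supported on a few sparse sets.

**Step 1: replacing a measure by an equivalent one.** Let $\sigma$ be a signed measure on a finite product. Let $\Delta$ be a family of coordinate sets closed under subsets, and let $\alpha$ be a product probability measure. With subscripts denoting marginals, define
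$$\Phi\sigma=\sum_{F\in\Delta}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\ \sigma_{F'}\otimes\alpha_{\overline{F'}}.\tag{3}$$
Then $(\Phi\sigma)_{F_0}=\sigma_{F_0}$ for every $F_0\in\Delta$. To see this, take the $F_0$-marginal of (3). For $F\not\subseteq F_0$, the inner terms cancel in pairs. The remaining terms sum to $\sigma_{F_0}$ by Möbius inversion.

For a density $f$ on $\Omega$, let $\|f\|_*$ be the largest absolute value of an average of $f$ with $y$ fixed, or with $(y_C,k)$ fixed for some $C\in\mathcal C$. Apply (3) with $\alpha$ uniform and $\Delta$ generated by these sets of fixed coordinates. It follows that
$$f\text{ is equivalent to a function bounded in absolute value by }3^{r+1}\|f\|_*.\tag{4}$$

**Step 2: sparse approximation.** We claim that, for large $m$, every $f\ge0$ on $\Omega$ admits an $f'\ge0$ with sparse support such that
$$f-f'\text{ is equivalent to some }e\text{ with }\|e\|_\infty\le2^{-2r-3}\|f\|_\infty.\tag{5}$$

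Assume $\|f\|_\infty=1$. A *random tile* is the image of $T$ under independent uniform permutations of the $m$ positions, one permutation per source. It contains any given $y\in\Sigma$ with probability $|T|/|\Sigma|$.

For each $k$, draw $J=\lceil2^{2\varepsilon m}\rceil$ independent tiles $T_{k,1},\dots,T_{k,J}$, and set
$$f'(y,k)=f(y,k)\,\frac{|\Sigma|}{J|T|}\sum_{j=1}^J\mathbf 1[y\in T_{k,j}].$$
Then $\mathbb Ef'=f$.

Each average of $f'$ appearing in $\|\cdot\|_*$ is a sum of independent nonnegative terms, one per tile, with total mean at most 1.

- With $(y_C,k)$ fixed, each term is at most $|\Sigma_C|/(J|T_C|)$, where $\Sigma_C$ and $T_C$ are the projections onto $C$.
- With $y$ fixed, each term is at most $|\Sigma|/(NJ|T|)$.

By condition 2, both bounds are at most $2^{-\varepsilon m+o(m)}$. By Bernstein's inequality, a deviation larger than the constant $3^{-r-1}2^{-2r-3}$ has probability doubly exponentially small in $m$, uniformly in $f$. There are only $2^{O(m)}$ averages. Hence (4) gives (5) with probability tending to 1.

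The permutations act transitively on the views of $d$. A given view therefore occurs in a random tile with probability
$$2^{-m\,{\rm TC}(Y_S^d)+o(m)}.$$
By condition 3, the expected number of tiles in which it occurs is at most $2^{m(c_d+3\varepsilon)+o(m)}$. A Chernoff bound and a union bound show that $f'$ has sparse support with probability tending to 1. This proves the claim.

**Step 3: a sparse set that absorbs errors.** Draw independent uniform points $a_k\in\Sigma$. Define
$$\mathcal A=(\Sigma\times\{1\})\ \cup\ \{(y,k):y\text{ agrees with }a_k\text{ outside some }C\in\mathcal C\}.$$
By condition 2 and data processing, for each $C\in\mathcal C$,
$${\rm TC}(Y_S^d)\le\sum_{i\notin C}H(Y_i^d)+{\rm TC}(Y_C^d)\le\sum_{i\notin C}H(Y_i^d)+\varepsilon.$$
So a given view of $d$ occurs in $\mathcal A$ with a given $k\ne1$ with probability at most $2^{-m(R-c_d-2\varepsilon)+o(m)}$. As in Step 2, we can fix the $a_k$ so that $\mathcal A$ is sparse.

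Given a signed measure $\sigma$ on $\Omega$, define $\hat\sigma$ as follows. For $k\ne1$, apply (3) to $\sigma(\cdot,k)$, with $\Delta=\mathcal C$ and $\alpha$ the point mass at $a_k$. Then choose $\hat\sigma(\cdot,1)$ so that $\hat\sigma$ and $\sigma$ have the same $y$-marginal.

The $(y_C,k)$-marginals agree for $k\ne1$ by Step 1, and for $k=1$ by subtraction. Thus:

- $\hat\sigma$ is equivalent to $\sigma$ and is supported on $\mathcal A$.
- $\hat\sigma$ depends only on the equivalence class of $\sigma$.
- Its values are integer combinations of values of $\sigma$.
- Its values have absolute value at most $(3^r+1)\|\sigma\|_1$, where $\|\sigma\|_1=\sum_{\omega\in\Omega}|\sigma(\omega)|$.

**Step 4: an exact solution.** The density $\tau$ of $\pi_*$ takes values in $[2^{-r},2^r]$. Put $\theta=2^{-r-2}$ and
$$f_0=\tau-\theta\mathbf 1_{\mathcal A}-\theta\ge0.$$
Given $f_j$, obtain $f'_j$ and $e_j$ from (5), and put
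$$f_{j+1}=\theta2^{-j-1}+e_j.$$
Induction gives $\|e_j\|_\infty\le\theta2^{-j-1}$ and $0\le f_{j+1}\le\theta2^{-j}$. It also shows that $\tau$ is equivalent to
$$\Big(\theta\mathbf 1_{\mathcal A}+\sum_{i=0}^jf'_i\Big)+\theta2^{-j}+e_j.$$

Stop at $j=2\ell$. Divide the expression in parentheses by $|\Omega|$ and round each value down to a multiple of $2^{-3\ell}$. Call the resulting nonnegative measure $\pi_1$. On $\mathcal A$ it is at least $\theta2^{-\ell}-2^{-3\ell}$.

The measure $\sigma=\pi_*-\pi_1$ takes values in $2^{-3\ell}\mathbb Z$. It is equivalent to a measure of $\|\cdot\|_1$-norm at most $2\cdot2^{-2\ell}$. By Step 3, for large $m$,
$$\pi=\pi_1+\hat\sigma$$
is nonnegative and equivalent to $\pi_*$. Its values lie in $2^{-3\ell}\mathbb Z$, and its support is contained in $2\ell+2$ sparse sets.

**Step 5: the code.** Source $i$ samples $y_i$ from $\lambda_i$ using fair bits, and sends the letterwise port functions to its ports. It sends the hub $y_i$ and $3\ell$ fresh bits. The hub adds the fresh strings modulo 2 to obtain a uniform seed.

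The $y$-marginal of $\pi$ takes values that are powers of two. Hence $\pi(k\mid y)$ is a multiple of $2^{-3\ell}$, and the hub can use the seed to sample $K$ exactly from $\pi(\cdot\mid y)$.

Every coalition omits a source. Its bits are therefore independent of the pair consisting of the seed and $y_{S\setminus C}$. Since $\pi$ is equivalent to $\pi_*$, the key is exactly uniform given those bits.

The hub knows each terminal's view. It sends the position of $K$ in the list of keys compatible with that view in the support of $\pi$. This list has at most $(2\ell+2)2^{m(c_d+4\varepsilon)}$ entries, and decoding has no error.

By condition 1, every edge $e$ now carries at most $m(c_e+5\varepsilon)$ bits for large $m$. Blocklength $\lceil m(1+6\varepsilon/\min_ec_e)\rceil$ therefore suffices. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem III.2: the best cut-set bound is $\mathbf R_{\rm cut}$

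**(a)** By (2), it is enough to show that the profile $g$ of a key is co-entropic. Put
$$h(A)=H(X_A\mid K)/n.$$
This is a nonnegative combination of entropy functions, so it is almost entropic. Since $K$ is a function of the independent sources,
$$g(A)=\tfrac1n\sum_{i\in A}H(X_i)+h(S\setminus A)-h(S).$$
Substituting into the definition of the dual gives
$$g^*(A)=h(A)-\sum_{i\in A}\big(h(S)-h(S\setminus\{i\})\big).$$
This function is called the *tight part* of $h$. Matúš and Csirmaz [18] proved that the tight part of an almost entropic polymatroid is almost entropic.

**(b)** Give each source one port of capacity $\mu(S)$, and let $L=4(r+1)\mu(S)$. For each nonempty $A\subseteq S$, create a terminal $d_A$. It reads the ports of $S\setminus A$ and has a hub edge of capacity $\mu(A)$.

The min-cut from a nonempty set $A'$ to $d_A$ is $\mu(A)$ if $A'\subseteq A$, and is at least $\mu(S)$ otherwise. The cut function of the network is therefore $\mu$.

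Let $g$ be feasible for $\mathbf R_{\rm cut}$. Scaling it by a factor just below 1, assume that $g(A)<\mu(A)$ for nonempty $A$. Put
$$\delta_i=g(S)-g(S\setminus\{i\}).$$
Submodularity gives $\delta(A)\le g(A)$. Also, $\delta_i=0$ for every source that belongs to a coalition.

Let each source send fresh bits at rate $\delta_i$ to all terminals, through its port or through the hub. These bits form a secret key of rate $\delta(S)$. What remains is capacity $\mu(S)-\delta_i$ at port $i$, capacity $\mu(A)-\delta(A)$ from the hub to $d_A$, and at least $L-\delta(S)$ on each edge into the hub. All are positive.

Choose $Y_S$ whose entropy function approaches $g^*$, and let port $i$ carry $Y_i$. In the limit,
$$H(Y_i)=g(i)-\delta_i,\qquad {\rm TC}(Y_B)=g(S)-g(S\setminus B)-\delta(B).$$
Put $R=g(S)-\delta(S)$. In the same limit,
$${\rm TC}(Y_C)=0\ \ (C\in\mathcal C),\qquad{\rm TC}(Y_S)=R,\qquad{\rm TC}(Y_{S\setminus A})=R-\big(g(A)-\delta(A)\big).$$
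Moreover, $4\big(R+\sum_iH(Y_i)\big)\le L-\delta(S)$.

If $R>0$, Lemma IV.1 applies to the remaining capacities and supplies an independent key of rate approaching $R$. Concatenating the two keys gives rate approaching $g(S)$. ∎

### Proof of Theorem III.3: two sources encode the almost entropic cone

Put $R=h([q])+1$. The instance $\mathcal I_h$ is the following hub network, with $L=12R$.

- Source 1 owns a port of capacity $h(j)$ for each $j\in[q]$. Let $P_j$ be the message entering it.
- Source 2 owns a port of capacity $h(A)$ for each nonempty $A\subseteq[q]$. Let $Q_A$ be the message entering it.
- For each $\emptyset\ne B\subseteq A\subseteq[q]$, a terminal reads the ports of $P_B=(P_j:j\in B)$ and $Q_A$. Its hub edge has capacity $R-h(B)$.
- One more terminal reads no ports and has a hub edge of capacity $R$.

The last terminal ensures that $\mathbf R_{\rm key}\le R$.

**Achievability.** Suppose $h$ is almost entropic. Take variables $W_1,\dots,W_q$ whose entropy function approaches $h$, and an independent fair bit $W_0$. In Lemma IV.1, let
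$$Y_1=Y_2=(W_0,W_1,\dots,W_q).$$
The ports carry $W_j$ and $W_A$, respectively. Then ${\rm TC}(Y_1,Y_2)\to R$, and the view of terminal $(B,A)$ has total correlation $I(W_B;W_A)\to h(B)$. All three conditions hold, so $\mathbf R_{\rm key}=R$.

**Converse.** From here on, entropies of code variables are divided by $n$. Consider a code with $H(K)=R-\varepsilon$. The hub edge of terminal $(B,A)$ gives
$$H(K\mid P_B,Q_A)\le R-h(B).\tag{6}$$
The variables $K,P_B,Q_A$ are pairwise independent. Hence
$$I(P_B;Q_A\mid K)=I(K;P_B,Q_A)\ge h(B)-\varepsilon.$$

Taking $B=A$ gives $H(P_A)\ge h(A)-\varepsilon$. Taking $B=\{j\}$ and using $H(P_j)\le h(j)$ gives $H(P_j\mid Q_A,K)\le\varepsilon$ for $j\in A$. Therefore
$$H(P_A)=H(P_A\mid K)\le H(Q_A)+|A|\varepsilon.$$
Together,
$$h(A)-\varepsilon\le H(P_A)\le h(A)+|A|\varepsilon.\tag{7}$$
If $\mathbf R_{\rm key}=R$, then $\varepsilon$ can be arbitrarily small, and $h$ is almost entropic.

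Yashfe [15, Theorem 1] proved that no algorithm decides whether a given integer-valued set function is almost entropic. The polymatroid axioms can be checked, and elements with $h(j)=0$ can be deleted without changing the answer. For integer $h$, the instance $\mathcal I_h$ has integer capacities. Undecidability follows. ∎

**Remark IV.1.** The idea behind $\mathcal I_h$ is multiplication in a group. Suppose $h(A)=\log[\Gamma:\Gamma_A]$ for subgroups $\Gamma_A=\bigcap_{j\in A}\Gamma_j$ of a finite group $\Gamma$, as in [14]. Let the sources draw $x_1,x_2\in\Gamma$, and let the ports carry the cosets $x_1\Gamma_j$ and $x_2\Gamma_A$.

For $B\subseteq A$, the terminal's view confines the key $x_2x_1^{-1}$ to the set $x_2\Gamma_Bx_1^{-1}$. This saves $h(B)$ bits on the hub edge. The next proof shows that an abelian group cannot always play this role.

### Proof of Theorem III.4: additive keys do not achieve capacity

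We use a classical violation of Ingleton's inequality [19]. Let $W_3,W_4$ be independent fair bits, and put $W_1=W_3\wedge W_4$ and $W_2=W_3\vee W_4$. Let $h$ be the entropy function of these four variables. Then
$$I(W_1;W_2\mid W_3)=I(W_1;W_2\mid W_4)=I(W_3;W_4)=0,$$
while
$$\iota:=I(W_1;W_2)>0.122.$$
By Theorem III.3, $\mathcal I_h$ has key-capacity $R=3$.

Consider a code of rate $R-\varepsilon$ with $K=U+V$, where $U=\varphi(X_1)$ and $V=\psi(X_2)$. Secrecy gives $H(U)=H(K\mid X_2)=R-\varepsilon$, and likewise $H(V)=R-\varepsilon$.

Let $(V',Q')$ and $(V'',Q'')$ be copies of $(V,Q_{\{1\}})$ and $(V,Q_{\{2\}})$, independent of each other and of $X_1$. Define
$$Z=(U+V'+V'',\,Q',\,Q'').$$
We show that $Z$ acts as the common information of $P_1$ and $P_2$.

**$Z$ reveals little beyond either $P_1$ or $P_2$.** By data processing and (6),
$$\begin{aligned}I(Z;X_1\mid P_1)&\le I(U+V',Q';X_1\mid P_1)\\&=H(U+V'\mid P_1,Q')-H(V'\mid Q')\\&\le\big(R-h(1)\big)-\big(R-\varepsilon-h(1)\big)=\varepsilon.\end{aligned}\tag{8}$$
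In the same way, $I(Z;X_1\mid P_2)\le\varepsilon$.

**$Z$ reveals almost $\iota$.** Independent variables $a,b,c$ in an abelian group satisfy [20]
$$H(a+c)\le H(a+b+c)\le H(a+b)+H(b+c)-H(b).$$
Apply this to $V',U,V''$, conditionally on $(Q',Q'',P_1,P_2)$. By (7),
$$H(U\mid P_1,P_2)\ge R-h(\{1,2\})-3\varepsilon.$$
Together with (6), this gives
$$H(V'+V''\mid Q',Q'')\le\big(R-h(1)\big)+\big(R-h(2)\big)-H(U\mid P_1,P_2)\le R-\iota+3\varepsilon.$$
Consequently,
$$I(Z;X_1)\ge H(U)-H(V'+V''\mid Q',Q'')\ge\iota-4\varepsilon.\tag{9}$$

**Ingleton's inequality.** We finish with the common-information argument of [21]. All the $P_j$ are functions of $X_1$. For $j=3,4$, the bound (8) and its analogue for $P_2$ give
$$I(Z;X_1)-I(Z;P_j)=I(Z;X_1\mid P_j)\le I(Z;P_1\mid P_j)+\varepsilon\le I(P_1;P_2\mid P_j)+2\varepsilon.$$
Add these two inequalities, and use
$$I(Z;P_3)+I(Z;P_4)\le I(Z;X_1)+I(P_3;P_4).$$
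The result is
$$I(Z;X_1)\le I(P_1;P_2\mid P_3)+I(P_1;P_2\mid P_4)+I(P_3;P_4)+4\varepsilon.$$

By (7) and $H(P_j)\le h(j)$, the three information terms on the right are at most $6\varepsilon$, $6\varepsilon$ and $\varepsilon$. Comparing with (9) gives $\iota\le21\varepsilon$. Hence $\varepsilon>0.005$. ∎

## V. Conclusions

When the eavesdropper is a coalition of sources, the worst-case gain from mixing depends only on the coalition family, and it equals $\kappa$. In particular, mixing does not increase the capacity when no secrecy is required. The largest key rate compatible with given positive cuts is an optimum over the duals of almost entropic polymatroids. With just two untrusted sources, deciding the exact capacity is impossible in general, and additive keys can fall short of it.

Several questions remain. Our undecidability result concerns the exact capacity, and we do not know whether an efficient algorithm can improve on the approximation factor $\kappa$. For two sources, we prove only a small loss for additive keys, while Theorem III.1 bounds that loss by a factor of 2. Finally, eavesdroppers at internal nodes are covered only through the additive term of Theorem III.1(c). An exact worst-case gain for them is not determined here.
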